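# Common solutions of join trees over selective semirings: exact conditions and undecidability at bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a commutative selective semiring, dynamic programming on a rooted join tree returns a non-empty set of optimal solutions. In general this set depends on the tree and on the root. We ask for which semirings every factorization has a solution that is returned regardless of these choices.

We first give a ten-element semiring over which the two ends of a three-node path return disjoint sets. We then prove that all the roots of a tree always share a solution if and only if the semiring contains no periodic system of inequalities of a certain form. The same condition governs the trees of width at most one. All join trees always share a solution if and only if the semiring is a homomorphic image of a multiplicatively cancellative commutative selective semiring. For finite semirings, both conditions can be checked in polynomial time. In contrast, for each fixed $w\ge 2$ it is undecidable whether, over a given finite semiring, the join trees of width at most $w$ always share a solution. Each increase of $w$ gives a strictly stronger property.

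## 1. Introduction

Dynamic programming optimizes a factorized function by solving subproblems along a tree and then assembling their solutions. It is traditionally justified by Bellman's Principle of Optimality [3], according to which the parts of an optimal solution are themselves optimal. When values are combined by an operation that is monotone but not strictly so, the principle holds for some optimal solutions and may fail for others [11].

Shenoy [15] and Pouly and Kohlas [12] formulated the method for valuation algebras. Roca-Lacostena, Cerquides and Pouly [13] corrected that theory and determined when its algorithms work. Over a commutative selective semiring, they show that the Extend-To-Subtree algorithm always returns some solutions. It returns all solutions of every non-null product exactly when the semiring is weakly multiplicatively cancellative.

When only some solutions are returned, the selection is made by the join tree and its root. These are normally chosen for efficiency and are not part of the problem. It is therefore natural to ask whether *some solution is returned whatever tree is chosen*. Such a solution obeys Bellman's principle for all decompositions at once.

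We answer the question for commutative selective semirings, in three versions.

1. **Changing the root.** A common solution always exists if and only if the semiring has no *zigzag*, a periodic system $a_{t-1}b_t<a_{t+1}b_{t+1}$. The same holds for all trees of width at most one (Theorem 1).
2. **Changing the tree.** A common solution always exists if and only if the semiring is an image of a multiplicatively cancellative one. Without zero divisors, it is enough that any two trees always share a solution (Theorem 2).
3. **Changing the tree within width $w$.** For each fixed $w\ge2$ the property is undecidable for finite semirings given by their tables, and it is strictly stronger than the property for $w-1$ (Theorem 3).

The third version is the one met in practice, since only trees of small width are used. It is also the only one that admits no checkable condition on the semiring: the other two are decidable in polynomial time.

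The closest earlier results concern sufficiency in the second version. For max-min problems, Dubois and Fortemps [4] recover optimality of subsolutions by refining the order. Kukushkin [10] shows that improvements in generalized congestion games cannot cycle when aggregation is consistent with a separable ordering, which is essentially the easy half of Theorem 2. He also proves the necessity of additive aggregation among continuous, strictly increasing rules [9]. The ordered monoids that appear in Theorem 2 are the *formally integral* ones of Evans et al. [5], who also construct finite monoids without this property. Recent work on semiring dynamic programming, such as the counting of optimal solutions in [2], works with one decomposition at a time. To our knowledge, the first and third results and the necessity in the second are new.

Section 2 recalls the algorithm. Section 3 gives the definitions and the counterexample. Sections 4, 5 and 6 treat the three versions in turn, and Section 7 concludes. Two arguments that follow standard lines are placed in the appendices.

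## 2. Background

Throughout, $R$ is a commutative semiring with $0\neq1$ that is *selective*: $a+b\in\{a,b\}$ for all $a,b$. Putting $a\le b$ when $a+b=b$ gives a total order with least element $0$. Addition is the maximum, and multiplication is monotone. The semiring is *multiplicatively cancellative* if $ac=bc$ and $c\ne0$ imply $a=b$.

Variables have finite non-empty domains. A *valuation* $\phi$ is an $R$-valued function of the tuples on a finite set $d(\phi)$ of variables. Combination is the pointwise product, and the projection $\phi^{\downarrow X}$ maximizes over the variables outside $X$. When evaluating a valuation we ignore the coordinates outside its domain.

A *factorization* is a finite list $\phi_1,\dots,\phi_n$ of valuations, with product $\phi$. From now on, tuples have domain $d(\phi)$. The *solutions* are the tuples that maximize $\phi$. For a set $A$ of factors, identified by their indices, $\phi_A$ denotes their product.

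A *join tree* is a tree $\mathcal T$ whose nodes $i$ carry sets of variables $\lambda(i)$, together with an assignment of each factor to a node whose label covers its domain. The nodes that contain any given variable must form a subtree. The *width* is $\max_i|\lambda(i)|-1$. As in [13], labels are minimal: each variable appears only on the smallest subtree that joins the factors containing it. Shrinking labels in this way never increases the width.

Let $\mathcal T$ be rooted. Write $\psi_i$ for the product of the factors assigned to $i$, and $A_i$ for the set of factors assigned to $i$ or its descendants. The *separator* $s_i$ is the intersection of $\lambda(i)$ with the label of the parent, and is empty at the root. By minimality, it consists of the variables that occur both inside and outside $A_i$.

The Collect algorithm computes, from the leaves upwards,

$$\psi_i'=\psi_i\times\prod_{j\text{ child of }i}\mu_j,\qquad \mu_i=(\psi'_i)^{\downarrow s_i}=\phi_{A_i}^{\downarrow s_i},$$

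where the last equality follows from [13, Theorem 1]. Extend-To-Subtree then descends the tree. At node $i$ it extends each partial tuple by every maximizer of $\psi'_i$ compatible with the values on $s_i$. Its output is thus

$$c(\mathcal T)=\{\mathbf x:\psi_i'(\mathbf x)=\mu_i(\mathbf x)\text{ for every node }i\}.\tag{1}$$

This is a non-empty set of solutions [13, Sections 5.4 and 6.4].

## 3. Common solutions: definitions and a counterexample

**Definition 1.** The semiring $R$ is

- *root-coherent* if, for every factorization and every join tree for it, some tuple is returned for all choices of the root;
- *$w$-coherent* if, for every factorization, some tuple lies in $c(\mathcal T)$ for all rooted join trees $\mathcal T$ of width at most $w$;
- *coherent* if the same holds with no bound on the width.

The definition ranges over all finite sets of variables and does not exclude null products. Since a factorization has finitely many variables, $R$ is coherent exactly when it is $w$-coherent for all $w$.

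### 3.1. Two roots that disagree on every solution

**Counterexample 1.** *There is a ten-element semiring without zero divisors that is not root-coherent.*

*Proof.* Take $R=\{0,1,\dots,9\}$ with the maximum as addition, $0$ absorbing and $1$ neutral. Products of elements of $\{2,3,4,5\}$ are given by the table.

| $\cdot$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| **2** | 6 | 6 | 7 | 7 |
| **3** | 6 | 6 | 8 | 9 |
| **4** | 7 | 8 | 8 | 9 |
| **5** | 7 | 9 | 9 | 9 |

Every other product of two elements greater than $1$ is $9$. Multiplication is commutative and monotone. It is associative because any product of three elements greater than $1$ is $9$. (Small nilpotent monoids of this kind go back to [5].)

Let $y,z$ range over $\{2,3,4\}$, and put $\phi_1(y)=y$ and $\phi_3(z)=z$. Let $\phi_2(y,z)$ be symmetric and zero on the diagonal, with $\phi_2(2,3)=5$, $\phi_2(3,4)=3$ and $\phi_2(4,2)=4$. The solutions are the six pairs with $y\neq z$.

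Use the path with labels $\{y\},\{y,z\},\{z\}$ and one factor at each node. When the first node is the root, $z$ is chosen to maximize $\phi_2\times\phi_3$ given $y$. Since

$$5\cdot3>4\cdot4,\qquad 3\cdot4>5\cdot2,\qquad 4\cdot2>3\cdot3,$$

the output is $\{(2,3),(3,4),(4,2)\}$. By symmetry, the other end of the path returns the other three solutions. ∎

### 3.2. Describing the output by moves

**Definition 2.** Let $A$ be a set of factors. A *move on $A$* from $\mathbf x$ to $\mathbf x'$ is a pair of tuples that agree on all variables of the factors outside $A$ and satisfy $\phi_A(\mathbf x)<\phi_A(\mathbf x')$. A *cycle* is a non-empty finite sequence of consecutive moves that returns to its starting tuple.

A move never decreases $\phi$, so it takes solutions to solutions.

**Lemma 1.** *A tuple $\mathbf x$ lies in $c(\mathcal T)$ if and only if there is no move from $\mathbf x$ on any of the sets $A_i$.*

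*Proof.* There is no move on $A_i$ exactly when $\phi_{A_i}(\mathbf x)=\mu_i(\mathbf x)$. If this equality holds at all children of $i$, then $\psi'_i(\mathbf x)=\phi_{A_i}(\mathbf x)$. By induction from the leaves, these equalities hold at all nodes if and only if those in (1) do. ∎

Two variables are *adjacent* if they occur in a common factor. For a set $Y$ of variables, let $A(Y)$ be the set of factors that contain a variable of $Y$, and let $N(Y)$ be the set of variables outside $Y$ adjacent to $Y$. A move is *$k$-local* if it is a move on $A(Y)$ for a non-empty connected set $Y$ with $|N(Y)|\le k$.

**Lemma 2.** *If $\mathcal T$ has width at most $k$ and $\mathbf x\notin c(\mathcal T)$, then there is a $k$-local move from $\mathbf x$.*

*Proof.* Take a move from $\mathbf x$ on some $A_i$. Split the variables that occur only in $A_i$ into connected components. The sets $A(Y)$ of these components $Y$ are disjoint, and the other factors do not change. By monotonicity, $\phi_{A(Y)}$ strictly increases for some $Y$. Changing only the variables of this $Y$ gives a move on $A(Y)$.

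The nodes whose labels meet $Y$ form a connected part of the subtree rooted at $i$. Let $j$ be its top node. Each variable of $N(Y)$ lies in $s_i$ and in the label of some node of that part, hence in $\lambda(j)$. Since $\lambda(j)$ also meets $Y$, we get $|N(Y)|\le k$. ∎

## 4. Necessary and sufficient condition for changing the root

**Definition 3.** A *zigzag* in $R$ is a pair of periodic sequences $(a_t),(b_t)$, $t\in\mathbb Z$, such that $a_{t-1}b_t<a_{t+1}b_{t+1}$ for all $t$.

Deleting an edge splits the node set $V$ of a tree into two *sides*. Any two sides are nested, are disjoint, or have union $V$. For a set $B$ of nodes, $\phi_B$ and moves on $B$ refer to the factors assigned to $B$.

**Lemma 3.** *If there is a cycle of moves on sides of one join tree, then $R$ has a zigzag.*

*Proof.* We use two operations on cycles.

- Consecutive moves on nested sides can be merged into one move on the larger side.
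- Consecutive moves on disjoint sides can be exchanged, because neither changes a variable that occurs on the side of the other.

Take a shortest cycle, indexed cyclically, in which move $t$ goes from $\mathbf x_t$ to $\mathbf x_{t+1}$ on the side $B_t$. Consecutive sides are not nested.

The sides are not pairwise disjoint, for then $\phi_{B_1}$ would increase once and otherwise stay fixed. Choose two moves on intersecting sides that are as close as possible in the sequence. By exchanges we can make them consecutive. So we may assume $B_t\cap B_{t+1}\ne\emptyset$ for some $t$, and hence $B_t\cup B_{t+1}=V$.

Suppose $B_{t-1}\cap B_t=\emptyset$. Then the cycle has at least three moves, and $B_{t-1}\subseteq B_{t+1}$. One exchange and one merge shorten it, a contradiction. Hence $B_{t-1}$ and $B_t$ also intersect. Going backwards around the cycle, every two consecutive sides have union $V$.

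Put

$$a_t=\phi_{V-B_t}(\mathbf x_t)=\phi_{V-B_t}(\mathbf x_{t+1}),\qquad b_t=\phi_{B_{t-1}\cap B_t}(\mathbf x_t).$$

The side $B_t$ is the disjoint union of $V-B_{t-1}$ and $B_{t-1}\cap B_t$. It is also the disjoint union of $V-B_{t+1}$ and $B_t\cap B_{t+1}$. Therefore

$$a_{t-1}b_t=\phi_{B_t}(\mathbf x_t)<\phi_{B_t}(\mathbf x_{t+1})=a_{t+1}b_{t+1}.\qquad∎$$

**Theorem 1.** *For a commutative selective semiring $R$, the following are equivalent:*

*(a) $R$ has no zigzag;*

*(b) $R$ is root-coherent;*

*(c) $R$ is $1$-coherent.*

*If they fail, there is a factorization for which the two ends of a three-node path of width one return disjoint sets.*

*Proof.* (a)⇒(b). Suppose no tuple is returned for all roots of some tree. A solution has no move on the set of all factors, so by Lemma 1 every solution has a move on a side. These moves lead to solutions, and there are finitely many solutions. Hence there is a cycle, and Lemma 3 gives a zigzag.

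(b)⇒(c). We may assume that the factorization has a join tree of width at most one, so its adjacency graph is a forest. For each component $C$, form a join tree by subdividing each edge of $C$. Assign unary factors to the original vertices and binary factors to the subdividing ones. Choose a tuple that is returned for all roots of this tree, and concatenate the choices into $\mathbf x$.

A connected set $Y$ with $|N(Y)|\le1$ is either some $C$ or a component of some $C-\{z\}$. So $A(Y)$ consists of all the factors of $C$, or of those on one side of its tree. By Lemma 1 there is no $1$-local move from $\mathbf x$. By Lemma 2, every tree of width at most one returns $\mathbf x$.

(c)⇒(a), and the last claim. Take a zigzag and an even period $m\geq4$ for it. Let $y$ range over the even residues modulo $m$, and $z$ over the odd ones. Put $\phi_1(y)=a_y$ and $\phi_3(z)=a_z$. Put $\phi_2(y,z)=b_t$ if $\{y,z\}=\{t-1,t\}$, and $\phi_2(y,z)=0$ if there is no such $t$.

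Use the path of Counterexample 1. Given $y=t$, the only maximizer of $\phi_2\times\phi_3$ is $z=t+1$. So the root $\{y\}$ returns only tuples with $z=y+1$. Likewise, the root $\{z\}$ returns only tuples with $y=z+1$. These conditions are incompatible because $m\ge4$. ∎

## 5. Necessary and sufficient condition for changing the tree

### 5.1. Clocks

We need a way to build factorizations in which every solution can be improved somewhere. The following device is a form of scheduling by edge reversal [1].

Let $\Gamma$ be a finite bipartite multigraph whose two classes are called *even* and *odd*. Let $M\geq4$ be an even integer larger than the number of vertices. Regard each vertex as a variable ranging over the residues modulo $M$ of its own parity.

A tuple $\mathbf x$ is *admissible* if the values of neighbours differ by $\pm1$. For example, giving every vertex the value $0$ or $1$ is admissible. A vertex $y$ is *late* in an admissible tuple if all its neighbours have the value $\mathbf x(y)+1$. *Advancing* a late vertex adds $2$ to its value and preserves admissibility.

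Every admissible tuple has a late vertex. Otherwise each vertex would have a neighbour whose value is one less. Following such neighbours would close a walk of positive length smaller than $M$ and divisible by $M$.

**Definition 4.** A *clock* on $\Gamma$ is a factorization with factors on vertices and edges of $\Gamma$ such that

1. the product is non-zero exactly on the admissible tuples, and
2. advancing a late vertex $y$ is always a move on $A(\{y\})$.

**Lemma 4.** *Let $\mathcal T_0,\mathcal T_1$ be rooted join trees for a clock. Suppose that for each even vertex $y$ the set $A(\{y\})$ is the set of factors of a childless node of $\mathcal T_0$, and likewise for odd vertices and $\mathcal T_1$. Then $c(\mathcal T_0)\cap c(\mathcal T_1)=\emptyset$.*

*Proof.* Every solution is admissible and so has a late vertex. By Lemma 1, the tree of that vertex's parity does not return it. ∎

Such trees always exist. The sets $A(\{y\})$ of one parity are pairwise disjoint, so they can be placed at the leaves of a star.

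### 5.2. Coherent semirings

Let $F$ be the free commutative monoid whose letters are the elements of $R$, and let $\pi:F\to R$ multiply the letters of a word.

**Definition 5.** A *balanced family* consists of words $u_1,v_1,\dots,u_m,v_m\in F$, with $m\ge1$, such that $\pi(u_t)<\pi(v_t)$ for all $t$ and $u_1\cdots u_m=v_1\cdots v_m$ in $F$.

Every letter of a balanced family occurs in some $v_t$, so no letter is $0$. Forbidding balanced families is a cancellation condition of the kind used by Scott [14].

**Theorem 2.** *For a commutative selective semiring $R$, the following are equivalent:*

*(a) $R$ is coherent;*

*(b) $R$ has no balanced family;*

*(c) $R$ is a homomorphic image of a multiplicatively cancellative commutative selective semiring.*

*If $R$ has no zero divisors, they are also equivalent to:*

*(d) for every factorization, any two rooted join trees return a common solution.*

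*Proof.* The equivalence of (b) and (c) is purely algebraic and essentially known [5]. Appendix A gives a proof. Clearly (a) implies (d).

(b)⇒(a). If no tuple is returned by all trees, every tuple has a move, so there is a cycle. Let $u_t$ and $v_t$ list the values, before and after move $t$, of the factors on which it is made. Let $q_t$ list the values of all factors before move $t$. Then $q_tv_t=q_{t+1}u_t$ in $F$. Multiplying around the cycle and cancelling shows that the family is balanced.

For the remaining implications, take a balanced family. Match the letter occurrences in the words $v_s$ bijectively with equal occurrences in the words $u_t$. Let $\Gamma$ have vertices $(t,\varepsilon)$, where $\varepsilon\in\{0,1\}$ is the parity. For each occurrence of a letter $g$ in $v_s$ matched with one in $u_t$, and each $\varepsilon$, add an edge $e$ with tail $y=(s,\varepsilon)$ and head $z=(t,1-\varepsilon)$. Give it the letter $g_e=g$ and the factor

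$$\phi_e(\mathbf x)=\begin{cases}g_e&\text{if }\mathbf x(y)=\mathbf x(z)+1,\\ 1&\text{if }\mathbf x(z)=\mathbf x(y)+1,\\ 0&\text{otherwise.}\end{cases}$$

Advancing a late vertex $(t,\varepsilon)$ raises the product of its factors from $\pi(u_t)$ to $\pi(v_t)$. If $R$ has no zero divisors, this is a clock, and (d) fails by Lemma 4.

To refute (a) in general, we modify the construction. Take one variable $o$ ranging over the admissible tuples. For each edge $e$, take a variable $y_e$ with domain $\{1,g_e\}$ and two factors: the unary factor with value $y_e$, and the $0$–$1$ indicator of $y_e=\phi_e(o)$.

If some indicator is $0$, correcting $y_e$ is a move on the two factors containing $y_e$. Otherwise, advance a late vertex of $o$ and update the variables $y_e$ of its edges. This is a move on the set formed by all indicators and the unary factors of those edges.

So every tuple has a move on some set $A$. By Lemma 1, the tuple is not returned by the two-node tree whose child carries exactly $A$. Hence (a) fails. ∎

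For example, every max-min semiring is coherent. The least letter of a balanced family would occur in some $v_t$, giving $\pi(v_t)\le\pi(u_t)$.

## 6. Join trees of bounded width

A *domino system* is a finite set $\Delta$ of tiles with two relations $\mathsf H,\mathsf V\subseteq\Delta^2$. A *periodic tiling* is a map $f:\mathbb Z^2\to\Delta$, invariant under $n\mathbb Z^2$ for some $n\geq1$, such that for all $i,j$

$$(f(i,j),f(i+1,j))\in\mathsf H,\qquad (f(i,j),f(i,j+1))\in\mathsf V.$$

Gurevich and Koryakov [6] proved that it is undecidable whether a domino system has a periodic tiling.

Fix $w\geq2$ and a domino system. We build a semiring in which each move of a cycle consumes $w+1$ tokens and produces $w+1$ others, following the rules of the tiling. A commutative product does not record where its tokens lie, so the semiring alone imposes no grid on these moves. The grid will be forced by the bound on the width.

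### 6.1. The semiring of a domino system

**Types.** Call $0,\dots,2w-1$ *places*. The places $0,1,2,3$ form the *ring*, on which $p\pm1$ is computed modulo $4$. A *type* is a pair $(p,\tau)$, where $p$ is a place and $\tau\in\mathbb Z_4$ has the parity of $p$. Let $G$ be the digraph on the types with arcs

$$(p,\tau)\to(q,\tau+1)\quad\text{for all }q\not\equiv p \pmod 2,\qquad\qquad (p,\tau)\to(p,\tau+2).$$

It has no loops, no two arcs have the same tail and head, and all in- and out-degrees are $w+1$. It remains strongly connected after the deletion of any one type. Indeed, each of its four layers has $w\ge2$ types and is completely joined to the next.

**Cells.** Ring types are the points of $\mathbb Z_4^2$ with even coordinate sum. Call the other points *cells*. Each arc between ring types has a left and a right cell.

| Arc | Left cell | Right cell |
|---|---|---|
| *rightward*, $(p,\tau)\to(p+1,\tau+1)$ | $(p,\tau+1)$ | $(p+1,\tau)$ |
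| *leftward*, $(p,\tau)\to(p-1,\tau+1)$ | $(p-1,\tau)$ | $(p,\tau+1)$ |

**Tokens.** A rightward arc has one token for each *label* $(P,Q)\in\mathsf H$. A leftward arc has one token for each label $(P,Q)\in\mathsf V$. Every other arc has a single unlabelled token.

A *monomial* is a finite commutative word in the tokens, and its *degree* is its length. An *input* of a type $v$ is a monomial consisting of exactly one token on each arc entering $v$. An *output* of $v$ is defined in the same way with the arcs leaving $v$. No input is an output, since its arcs have different tails.

**Weights.** The weight $h(g)$ of a token $g$ on an arc $e$ is an integer vector with three blocks.

1. The first block is the single entry $-1$.
2. The second has an entry for each simple directed cycle of $G$. It is $1$ if the cycle contains $e$, and $0$ otherwise.
3. The third has an entry for each pair (cell, tile). If $g$ has label $(P,Q)$, the entry is $-1$ at (left cell, $P$) and $+1$ at (right cell, $Q$). All other entries are $0$.

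Extend $h$ additively to monomials, and order weights lexicographically, starting with the first block.

**Lemma 5.** *Let $m'$ be an output of $v$.*

1. *If $h(m)=h(m')$, then $m$ is an input or an output of $v$.*
2. *Let $m$ be an input of $v$. If $v$ is not a ring type, then $h(m)=h(m')$. If $v$ is a ring type, then $h(m)=h(m')$ if and only if there are tiles $\mathsf W,\mathsf S,\mathsf E,\mathsf N$ such that the labels are as follows.*

| | Rightward arc | Leftward arc |
|---|---|---|
| $m$ | $(\mathsf W,\mathsf S)$ | $(\mathsf S,\mathsf E)$ |
| $m'$ | $(\mathsf N,\mathsf E)$ | $(\mathsf W,\mathsf N)$ |

*Proof.* A simple directed cycle carries one token of $m'$ if it passes through $v$, and none otherwise. Suppose $h(m)=h(m')$, and let $m_e$ count the tokens of $m$ on $e$.

Since $G-v$ is strongly connected, each of its arcs $e$ lies on a simple cycle avoiding $v$, so $m_e=0$. For the same reason, any arc $e$ entering $v$ and any arc $e'$ leaving $v$ lie on a common simple cycle. Hence $m_e+m_{e'}=1$ for all such pairs, which proves 1.

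An input and an output of $v$ agree in the first two blocks. If $v$ is not a ring type, their third blocks vanish. If $v=(p,\tau)$ is a ring type, compare the third blocks at the four distinct cells $(p-1,\tau)$, $(p,\tau-1)$, $(p+1,\tau)$ and $(p,\tau+1)$. Each cell occurs in two of the four labels, and equality at that cell says that the two tiles coincide. These tiles are $\mathsf W,\mathsf S,\mathsf E,\mathsf N$, respectively. ∎

Let $\epsilon(m)=1$ if $m$ is an output of some type, and $\epsilon(m)=0$ otherwise. Define

$$[m]=\begin{cases}(h(m),\epsilon(m))&\text{if }\deg m\le w+1,\\ \bot&\text{otherwise.}\end{cases}$$

Order the pairs lexicographically, and put $\bot$ below all of them.

**Lemma 6.** *If $[m]\le[m']$, then $[mg]\le[m'g]$ for every token $g$.*

*Proof.* We may assume $\deg m\le w$, since otherwise $[mg]=\bot$. Then $h(m)\le h(m')$, and so $\deg m'\le\deg m$. The claim is clear if $h(m)<h(m')$.

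Suppose the weights are equal. We only need to consider the case in which $mg$ is an output of some $v$. By Lemma 5, $m'g$ is an input or an output of $v$. It contains $g$, whose arc leaves $v$, so it is an output. ∎

Thus $[m]\cdot[m']=[mm']$ is well defined and monotone. Adjoin an absorbing element $0<\bot$, and take the maximum as addition. The result is a finite commutative selective semiring $R_\Delta$, computable from $w$ and the domino system. It has no zero divisors, and its unit is its greatest element.

By the definition of $[m]$ and Lemma 5, it has the following property.

> **(P)** If $[m]<[m']$, then $h(m)\le h(m')$. If moreover $h(m)=h(m')$, then $m$ is an input and $m'$ is an output of the same type.

### 6.2. From a periodic tiling to two trees that disagree

**Lemma 7.** *If the domino system has a periodic tiling, then some non-null factorization over $R_\Delta$ has two rooted join trees of width at most $w$ that return disjoint sets.*

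*Proof.* Let $f$ have period $n\ge3$. Put the tile $f(i,j)$ on the point $(0,1)+i(1,-1)+j(1,1)$. This tiles the points of $\mathbb Z^2$ with odd coordinate sum, invariantly under $4n\mathbb Z^2$. Read the table of cells in $\mathbb Z^2$. The left and right tiles of a rightward arc then form a pair in $\mathsf H$, and those of a leftward arc form a pair in $\mathsf V$.

*The graph.* Take $n$ copies of the complete bipartite graph between the even and the odd places, with vertices $y_{k,p}$ for $k\in\mathbb Z_n$. Form $\Gamma$ by replacing each edge $y_{k,3}y_{k,0}$ with $y_{k,3}y_{k+1,0}$. Every vertex still has exactly one neighbour at each place of the other parity. The ring vertices form a cycle of length $4n$, on which $y_{k,p}$ has *position* $4k+p$. Let the modulus $M$ be a multiple of $4n$ greater than $2wn$.

*The factors.* Let $y$ be a vertex at place $p$ with value $\tau$. Values are reduced modulo $4$ when they name a type, and a token $g$ stands for $[g]$.

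- The unary factor of $y$ is the token on $(p,\tau)\to(p,\tau+2)$.
- If a neighbour $z$ at place $q$ has value $\tau-1$, the factor of the edge $yz$ is a token on $(p,\tau)\to(q,\tau+1)$. On a ring edge, its label is read from the tiling along the corresponding arc from the point (position of $y$, $\tau$).
- An edge factor is $0$ if its two values do not differ by $\pm1$.

Advance a late vertex at place $p$ from $\tau-2$ to $\tau$. Its factors change from an input $m$ of $(p,\tau)$ to an output $m'$ of $(p,\tau)$. On the ring, all four labels are read from the four tiles around one point. So $h(m)=h(m')$ by Lemma 5, and $[m]<[m']$. As $R_\Delta$ has no zero divisors, we have a clock.

*The trees.* To build $\mathcal T_0$, start from a tree decomposition of width two of an auxiliary cycle through $y_{0,3},\dots,y_{n-1,3}$, rooted anywhere. For each $k$, attach a node with label

$$\{y_{k,p}:p\text{ odd}\}\cup\{y_{k-1,3}\}$$

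below a node containing $y_{k-1,3}$ and $y_{k,3}$. Assign to it the unary factors of the odd vertices of copy $k$.

This label contains all neighbours of each even vertex $y$ of copy $k$. For each such $y$, attach below it a leaf with label $\{y\}\cup N(\{y\})$ and factors $A(\{y\})$. The nodes containing any variable form a subtree, and all labels have at most $w+1$ elements. Finally, shrink the labels to minimal ones.

Build $\mathcal T_1$ in the same way, using the vertices $y_{k,0}$ and the labels $\{y_{k,p}:p\text{ even}\}\cup\{y_{k+1,0}\}$. Lemma 4 completes the proof. ∎

### 6.3. From a cycle of local moves to a periodic tiling

The converse must handle an arbitrary factorization. We show by counting that local moves need $w$ boundary variables in order to cycle. The case of equality then yields two commuting maps, which serve as the two directions of the grid.

**Lemma 8.** *Suppose a factorization over $R_\Delta$ has a cycle of $k$-local moves. Then $k\geq w$. If $k=w$, the domino system has a periodic tiling.*

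*Proof.* Repeat the cycle in both directions to obtain moves indexed by $t\in\mathbb Z$, with period $L$. Move $t$ is made on $A(Y_t)$, where $Y_t$ is connected and $|N(Y_t)|\le k$. "At time $t$" means just before move $t$. Discard the factors that take part in no move. This affects neither the connectedness of $Y_t$ nor the set $N(Y_t)$.

*Step 1: every move has a type.* The *stamp* of a factor at time $t$ is the last move $s<t$ in which it took part. The factor was non-zero after move $s$ and has not changed since. So all factors are non-zero at all times.

Fix one representing monomial for each non-zero element of $R_\Delta$. The *content* of a factor is the monomial that represents its current value. Let $m_t$ and $m_t'$ be the products of the contents of $A(Y_t)$ before and after move $t$.

By (P), $h(m_t')-h(m_t)\ge0$. This difference is the change in the total weight of all contents, so the differences add up to zero over a period. Hence each of them is zero. By (P) again, $m_t$ is an input and $m'_t$ is an output of a type $v_t$.

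*Step 2: suppliers.* Each token of $m_t$ lies in the content of exactly one factor of $A(Y_t)$. If that factor has stamp $s$ at time $t$, we say that $s$ *supplies* $t$. The token then also occurs in $m'_s$, so its arc is $v_s\to v_t$. Thus $t$ has exactly $w+1$ suppliers, one of each type that has an arc into $v_t$.

Let $P_t$ be the set of stamps of the factors of $A(Y_t)$ at time $t$. It contains the suppliers, so $|P_t|\geq w+1$.

*Step 3: counting stamps.* For a variable $y$, let $\kappa_t(y)$ be the set of stamps at time $t$ of the factors containing $y$. The quantity $\Pi_t=\sum_y|\kappa_t(y)|$ has period $L$.

List $Y_t$ so that each variable after the first is adjacent to an earlier one. Then each set $\kappa_t(y)$ in this list, after the first, meets an earlier one. Their union is $P_t$. Therefore

$$\sum_{y\in Y_t}\bigl(|\kappa_t(y)|-1\bigr)\ \ge\ |P_t|-1\ \ge\ w.\tag{2}$$

Move $t$ acts on these sets as follows:

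- for $y\in Y_t$, we have $\kappa_{t+1}(y)=\{t\}$;
- for $y\in N(Y_t)$, we have $\kappa_{t+1}(y)\subseteq\kappa_t(y)\cup\{t\}$;
- all other sets are unchanged.

Hence $\Pi_{t+1}-\Pi_t\le k-w$, and periodicity gives $k\ge w$.

From now on let $k=w$. Then every estimate is an equality at every time. In particular, $P_t$ is exactly the set of suppliers of $t$, and

$$\kappa_{t+1}(y)=\kappa_t(y)\cup\{t\}\qquad\text{for all }y\in N(Y_t).\tag{3}$$

*Step 4: the suppliers of a move are connected.* Form an undirected graph on $\mathbb Z$ by joining each move to its suppliers. We claim that $\kappa_t(y)$ induces a connected subgraph for each $y\in Y_t$.

The set is a singleton just after move $t-L$. By (3), each later move $s$ leaves it unchanged, resets it to a singleton, or adds $s$ to it. In the last case some factor of $A(Y_s)$ contains $y$. The stamp of that factor lies in $\kappa_s(y)\cap P_s$, so it is joined to $s$. This proves the claim.

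The sets $\kappa_t(y)$ overlap as in Step 3. So their union $P_t$ also induces a connected subgraph.

*Step 5: two commuting maps.* Let $v_t=(p,\tau)$. One supplier of $t$, which we call $\zeta(t)$, has type $(p,\tau-2)$. All the others have second coordinate $\tau-1$. An arc of $G$ raises the second coordinate by $1$ or $2$ modulo $4$. So the only possible supply relations within $P_t$ go from $\zeta(t)$ to another member. Since $P_t$ is connected, $\zeta(t)$ supplies every other supplier of $t$.

For a move $t$ of ring type $(p,\tau)$, let $\ell(t)$ and $r(t)$ be its suppliers of types $(p-1,\tau-1)$ and $(p+1,\tau-1)$. The move $r(\ell(t))$ is the unique supplier of $\ell(t)$ of type $(p,\tau-2)$, so it is $\zeta(t)$. The same argument applies to $\ell(r(t))$. Hence

$$r(\ell(t))=\zeta(t)=\ell(r(t)).$$

Both maps commute with the shift by $L$. They therefore act on the finite set $Z$ of moves of ring type modulo $L$. This set is non-empty, because every move has a supplier at place $0$ or $1$.

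*Step 6: the tiling.* Lemma 5 attaches tiles $\mathsf W_t,\mathsf S_t,\mathsf E_t,\mathsf N_t$ to each $t\in Z$. The rightward token consumed by $t$ was produced by $\ell(t)$, so $\mathsf W_t=\mathsf N_{\ell(t)}$. The leftward one was produced by $r(t)$, so $\mathsf E_t=\mathsf N_{r(t)}$. The labels of the tokens produced by $t$ now give

$$(\mathsf N_t,\mathsf N_{r(t)})\in\mathsf H,\qquad(\mathsf N_{\ell(t)},\mathsf N_t)\in\mathsf V.\tag{4}$$

Since $Z$ is finite, there is $n\ge1$ with $r^{2n}=r^n$ and $\ell^{2n}=\ell^n$ on $Z$. Take $t_0$ in the image of $r^n\ell^n$. It is fixed by both $r^n$ and $\ell^n$. Put

$$f(i,j)=\mathsf N_{r^i\ell^{-j}(t_0)},$$

with the exponents reduced to $\{0,\dots,n-1\}$ modulo $n$. By (4), $f$ is a periodic tiling. ∎

### 6.4. Undecidability and strictness of the hierarchy

**Theorem 3.** *Fix $w\geq2$.*

1. *It is undecidable whether a finite commutative selective semiring, given by its tables, is $w$-coherent.*
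2. *It is undecidable whether, over such a semiring, any two rooted join trees of width at most $w$ for the same factorization return a common solution.*
3. *Some finite commutative selective semiring is $(w-1)$-coherent but not $w$-coherent.*

*All three statements hold already for semirings without zero divisors whose greatest element is $1$.*

*Proof.* If $R_\Delta$ is not $k$-coherent, then by Lemma 2 there is a factorization in which every tuple has a $k$-local move. Such moves contain a cycle. By Lemma 8, $R_\Delta$ is therefore always $(w-1)$-coherent, and it is $w$-coherent if there is no periodic tiling.

If there is a periodic tiling, Lemma 7 gives two trees of width at most $w$ that return disjoint sets. So each property in 1 and 2 holds for $R_\Delta$ exactly when there is no periodic tiling, which is undecidable [6]. For 3, use a single tile that matches itself in both directions. ∎

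The semiring conditions of [13], such as weak multiplicative cancellativity, are first-order sentences and can be checked on a finite table. By Theorem 3, no such sentence characterizes $w$-coherence for $w\ge2$, even among finite semirings.

Table 1 collects the results. The polynomial bounds are proved in Appendix B.

| Trees that must share a solution | Necessary and sufficient condition | Deciding it for finite $R$ |
|---|---|---|
| All rootings of one tree | No zigzag | Polynomial time |
| All trees of width at most $1$ | No zigzag | Polynomial time |
| All trees of width at most $w$, for fixed $w\ge2$ | No decidable condition exists | Undecidable |
| All trees | Image of a multiplicatively cancellative semiring | Polynomial time |

*Table 1. Conditions for a common solution. All semirings are commutative and selective.*

## 7. Conclusions

Extend-To-Subtree is sound over every commutative selective semiring, yet two runs on the same factorization may have no solution in common. We have characterized the semirings that guarantee a solution common to all roots of a tree, and those that guarantee a solution common to all trees. The second characterization shows that lifting the problem to a cancellative semiring, as leximin does for max-min problems, is possible whenever that guarantee holds.

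Between these two properties lies a strict hierarchy indexed by the width, and each of its levels from two onwards is undecidable. Two questions remain for semirings with zero divisors. We do not know whether agreement of every two trees still implies coherence. We have also not studied the variant of coherence in which null products are excluded.

## Appendix A. Balanced families and cancellative semirings

We prove that (b) and (c) of Theorem 2 are equivalent.

Assume (c), and suppose there is a balanced family. Choose one preimage for each letter. These preimages are non-zero. The homomorphism is monotone and the orders are total, so each lifted inequality is strict. In a multiplicatively cancellative selective semiring, the non-zero elements are closed under products, and multiplying by them preserves strict inequalities. The product of all lifted left sides is therefore smaller than the product of all lifted right sides. But these two products are equal.

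Assume (b). Embed $F$ in the free abelian group on its letters, written additively. The non-empty sums of differences $v-u$ with $\pi(u)<\pi(v)$ form an additively closed set, and (b) says that it avoids $0$. By Zorn's lemma, it lies in a maximal additively closed set $Q$ that avoids $0$.

Suppose $g\neq0$ and neither $g$ nor $-g$ lies in $Q$. By maximality and torsion-freeness, $-ag\in Q$ and $bg\in Q$ for some integers $a,b\ge1$. Then $0\in Q$, a contradiction. So $Q$ is the set of positive elements of a total group order, and $\pi$ is monotone for this order.

Adjoin to $F$ a new absorbing least element, and take the maximum as addition. This gives a multiplicatively cancellative commutative selective semiring. Sending the new element to $0$ extends $\pi$ to a homomorphism onto $R$. ∎

## Appendix B. Checking the conditions on finite semirings

**Proposition 1.** *Root-coherence and coherence of a finite commutative selective semiring, given by its tables, are decidable in polynomial time.*

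*Proof.* Zigzags correspond to closed walks in the digraph on $R^3$ that has an arc $(a,b,a')\to(a',b',a'')$ whenever $ab<a''b'$. By Theorem 1, this settles root-coherence.

For coherence, form a digraph on $R^2$ with weights in $\mathbb Z^R$, whose unit vectors we denote by $e_g$. It has the following arcs:

- $(a,b)\to(ag,b)$ with weight $-e_g$, for each $g\in R$;
- $(a,b)\to(a,bg)$ with weight $e_g$, for each $g\in R$;
- a *reset* $(a,b)\to(1,1)$ with weight zero, whenever $a<b$.

Cutting a walk at its resets shows that a balanced family exists exactly when some closed walk of weight zero uses a reset.

We detect such a walk by the method of Karp, Miller and Winograd [7] and Kosaraju and Sullivan [8]. Repeatedly delete two kinds of arcs: those outside the strong component of $(1,1)$, and those that carry no flow in any non-negative circulation of total weight zero. The second test is a linear program for each arc, so the process takes polynomial time.

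No arc of a walk of the required kind is ever deleted. Conversely, suppose a reset survives. Adding and scaling circulations gives an integer circulation of weight zero that is positive on all remaining arcs. These arcs form a strongly connected graph, so an Euler tour of the circulation is the required walk. ∎
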